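\documentclass[10pt]{llncs}
\usepackage[english]{babel}
\usepackage{a4}
\usepackage{latexsym}
\usepackage{amssymb}

\newenvironment{tab}{\begin{tabbing}
MMMMM\=aaa\=aaa\=aaa\=aaa\= \kill}{\end{tabbing}}
\newcommand{\V}[1]{\mbox{\textsl{#1}}}
\newcommand{\K}[1]{\mbox{\textbf{#1}}}
\newcommand{\M}[1]{\mbox{\texttt{#1}}}
\newcommand{\alt}{\mbox{$[\!]$}\quad}
\newcommand{\TO}{\quad\to\quad}
\newcommand{\boks}{\mbox{$\Box$}}

\begin{document}
\begin{center}
{\Large First-come first-served partial mutual exclusion:\\[1mm]
five messages per pair, or logarithmically many bits}\\
\mbox{}\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In partial mutual exclusion, every request for the critical section comes with a finite set of neighbours, and processes that are each other's neighbours must exclude each other. We study asynchronous solutions that are first-come first-served in the sense of Hesselink, and we count the messages of every pair of processes separately. With the timestamps of Ricart and Agrawala, two messages per neighbour suffice. We prove that, below $5/2$ messages per neighbour, the size of these timestamps is optimal up to an additive constant number of bits: if there are infinitely many processes, the executions with at most $T$ requests need at least $\lfloor T/8\rfloor$ different message contents. With $n$ processes, some message needs $\frac16\log_2 n-O(1)$ bits. Both bounds hold with FIFO channels, unbounded memory, and at most three neighbours per request. The threshold is exact: for requests that are not aborted, we give a solution with $5/2$ messages per neighbour and four bits per message.
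\end{abstract}

\medbreak\noindent Key words: Drinking philosophers; distributed algorithms; timestamps; message complexity; lower bounds

\section{Introduction}

Hesselink \cite{Hes11} formulated partial mutual exclusion as a version of the drinking philosophers problem \cite{ChM84} without a fixed graph. The processes are natural numbers, and there may be infinitely many of them. From time to time, the environment gives an idle process $p$ a finite set $\V{nbh}.p$ of other processes, its neighbours. Process $p$ then \emph{starts} a \emph{session}, in which it waits, enters its critical section \V{CS}, and finally \emph{exits} from it. We say that $p$ \emph{names} $q$ while it is in a session with $q\in\V{nbh}.p$. Two processes are in \emph{conflict} when they name each other.

In the step that starts a session, a process sends every neighbour a message, called the \emph{notification}. The safety requirements are
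\begin{tab}
\V{PMX:} \> processes in conflict are not both in \V{CS};\\
\V{FCFS:} \> if $q$ receives the notification of a session of $p$, and then starts a session\\
\> in which it names $p$, it does not enter \V{CS} before that session of $p$ ends.
\end{tab}
A \emph{solution} is an algorithm that satisfies \V{PMX} and \V{FCFS} and is starvation free: every session ends, provided all processes are weakly fair, all critical sections terminate, and all messages arrive. It has \emph{maximal concurrency} if a session of $p$ ends whenever these provisos hold for $p$ and for the messages from and to $p$, and no process remains in conflict with $p$ forever.

The solution of \cite{Hes11} spends three messages on every lower neighbour and six on every higher one. Its messages carry no data. The algorithm of Ricart and Agrawala \cite{RiA81} also gives a solution. It needs only two messages per neighbour, but its notifications carry timestamps that grow without bound. We determine how far the number of messages can be reduced before such growth becomes unavoidable, and how fast the messages must then grow.

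\subsection{Sketch of the results}

As in \cite{Hes11}, messages are charged to the pair that exchanges them. Let $s(p,q)$ be the number of sessions so far in which $p$ has named $q$. A solution has \emph{rate} $\rho$ if, in every finite execution, every two processes $p$ and $q$ send each other at most $\rho\cdot(s(p,q)+s(q,p))$ messages in total. The solution of \cite{Hes11} has rate 6, and it uses nine messages when two processes name each other once.

For infinitely many processes and without aborts, the best possible length of the longest message in the executions with at most $T$ sessions is as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
rate & bits per message\\ \hline
$\rho<2$ & there is no solution\\
$2\le\rho<5/2$ & $\log_2T\pm O(1)$\\
$5/2\le\rho$ & at most 4
\end{tabular}
\end{center}
The first line is easy, and the upper bound in the second line is that of \cite{RiA81}. Our main result is the lower bound in the second line, together with a version for $n$ processes. The third line shows that it cannot be extended to any higher rate.

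The lower bound rests on the following idea. Below rate $5/2$, two processes that name each other once have four messages. Two are notifications, and one must be saved until the first process exits. This leaves one message to decide who goes first. We place the two processes in a long queue. If there are few different notifications, they can be placed in either order, or in two separate queues, without noticing the difference. Each must then be prepared to go first. This takes a question and an answer, which is one message too many. The main difficulty is to prevent the rest of the queue from helping them.

\subsection{Restrictions} \label{restrictions}

Condition \V{FCFS} would mean little if a process could postpone its notifications at will. We therefore require that the \emph{first} session of a process starts as soon as the environment asks for it. Later starts may wait for messages in transit. The algorithm of \cite{Hes11} behaves in this way.

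A finite rate implies that two processes only communicate when one has named the other. This is a weak form of the communication restriction of \cite{Hes11}. It excludes, e.g., a central server. We make no claims about bounds on the total number of messages of all pairs together.

The paper \cite{Hes11} also allows sessions to be aborted, and requires that processes forget their former neighbours. Our lower bound needs neither requirement. Our algorithms do not treat aborts. The algorithm of rate $5/2$ forgets former neighbours when the channels are FIFO. Otherwise, a process keeps four bits for every process it has communicated with.

\subsection{Overview and verification}

Section \ref{related} discusses earlier work, and Section \ref{channels} fixes the model. The lower bound is stated and proved in Section \ref{lower}. Section \ref{algorithms} presents the algorithms of rates 2 and $5/2$. The second one is verified in Section \ref{verification}. Conclusions are drawn in Section \ref{conclusion}. All proofs are given in the text. They have not been checked with a proof assistant.

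\subsection{Related research} \label{related}

Ricart and Agrawala \cite{RiA81} treat total mutual exclusion, using logical clocks as in \cite{Lam78}. For that problem, they show that the timestamps can be stored modulo a constant that depends on the number of processes. Ginat, Shankar and Agrawala \cite{GSA89} use session numbers for drinking philosophers, with at most two messages per bottle needed. Suzuki and Kasami \cite{SuK85} bound the sequence numbers of their algorithm at the price of some extra messages. We know of no earlier proof that such a price must be paid.

The solutions of \cite{ChM84,DRS21} have messages of constant size, but do not aim at \V{FCFS}. The sequel \cite{Hes12} of \cite{Hes11} needs three or four messages per neighbour in its central algorithm. It gives up \V{FCFS} by sending the notifications only after waiting for known competitors.

Israeli and Li \cite{IsL93} and Charron-Bost \cite{Cha91} prove lower bounds for labels that are required to reveal an order. Our specification does not mention labels. An algorithm may establish the order by waiting, by further messages, or through third parties, and all of this has to be excluded.

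Some of our tools are classical. Cutting and pasting executions at places with equal messages is also the method behind the lower bounds for locally checkable proofs \cite{GoS16}. The use of Ramsey's theorem against process identifiers follows \cite{FrL87}. Our algorithm of rate $5/2$ combines the deferred replies of \cite{RiA81}, the recognition of concurrent requests on FIFO channels of \cite{LoK00}, and the two layers of \cite{Hes11}, with its rule that the higher process holds the fork while the lower one has priority.

\subsection{Messages and channels} \label{channels}

The processes have private memory and no access to real time. Messages are reliable and have arbitrary finite delays. A process is always able to receive, and its stay in \V{CS} can have any duration. The receiver of a message learns the identity of the sender for free. Everything else, including the message type, belongs to the \emph{content} of the message.

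For the lower bound, we assume that the channels are FIFO. The bound then also holds in the model of \cite{Hes11}, where messages can overtake each other. The upper bounds are proved for both models.

\section{The Lower Bound} \label{lower}

\begin{theorem} \label{main}
Consider a solution with a rate below $5/2$. It may rely on FIFO channels and on unbounded memory.

(a) If there are infinitely many processes then, for every $T$, the notifications in the executions with at most $T$ sessions have at least $\lfloor T/8\rfloor$ different contents.

(b) If there are $n\ge2$ processes, the notifications have more than $n^{1/6}/11$ different contents.

\noindent Both bounds hold already for the executions in which every process has at most one session and at most three neighbours.
\end{theorem}

The proof takes the whole of this section. In Sections \ref{bridges} and \ref{queues}, we construct edges that cannot be used while their end points are waiting. In Section \ref{words}, we use these edges to translate queues into words, and we define a pattern of words called a tangle. Section \ref{notangle} shows that a solution has no tangles. Sections \ref{infinite} and \ref{finite} show that few notifications force a tangle.

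\subsection{Formalization}

An \emph{event} is a start, a reception, or an exit. After every event, we let the process concerned continue alone with its other steps, along a weakly fair schedule that depends only on its own past. Because of the rate, it sends only finitely many messages. We stop it after its last step that sends a message or enters \V{CS}, and regard these steps as part of the event.

In this way, a process only acts in events, and what it does is determined by its \emph{history}, the sequence of its own events. A \emph{run} is a finite execution of this form in which no process starts twice. In the \emph{graph} of a run, two processes are adjacent if one of them has named the other. Apart from \V{PMX} and \V{FCFS}, we use only two properties of runs:
\begin{tab}
\V{Live:} \> if no message is in transit and no process is in \V{CS},\\
\> every process that has started has exited;\\
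\V{Four:} \> all messages are sent along edges, at most four on every edge.
\end{tab}
A run that violates \V{Live} can be extended to a fair execution with starvation, by resuming the schedules that we stopped. Property \V{Four} holds because $2\rho<5$.

A \emph{continuation} of a run extends it with receptions and exits only. It does not change the graph. By \V{Four}, the continuations of a run have bounded length. By \V{Live}, all sessions have ended in a maximal continuation.

Two runs \emph{agree} on a set $X$ of processes if the members of $X$ have the same histories in both, and the same messages are in transit to them. In that case, a sequence of events in $X$ that can follow one of the runs can also follow the other, and it sends the same messages.

\subsection{The last message on a bridge} \label{bridges}

Recall that a \emph{bridge} is an edge that is not on a cycle.

\begin{lemma} \label{bridge}
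Assume that $x$ and $y$ are in conflict at the end of a run, and that $xy$ is a bridge of its graph. Then at most three messages have been sent on $xy$.
\end{lemma}

\begin{proof}
Assume that four have been sent. Let those still in transit be received, and call the resulting run $E$. By \V{Four}, the two sides of the bridge do not communicate in any continuation of $E$. Take a maximal continuation. Keep its events on the side of $x$ until $x$ is in \V{CS}, and its events on the side of $y$ until $y$ is in \V{CS}. As the sides are independent, these events form a continuation of $E$. It violates \V{PMX}. \boks
\end{proof}

\subsection{Queues} \label{queues}

Consider a sequence $x_0,\dots,x_k$ of different processes, with $k\ge1$, in which some of the $x_i$ with $i<k$ have been assigned a process as a \emph{mate}. We \emph{build} the sequence by the following run. First, $x_0$ starts. Then, for $i=1,\dots,k$, process $x_i$ receives the notification of $x_{i-1}$ and, if $i<k$, starts. A starting process names its predecessor, its successor, and its mate, as far as they exist. There are no other events. This respects FIFO because, by \V{Four}, each of these notifications is the first message on its channel. By \V{FCFS}, no $x_i$ with $i>0$ can enter \V{CS} before $x_{i-1}$ has exited.

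The sequence is called a \emph{queue} if the mates are different and lie outside the sequence. The graph is then a tree. The mates count as processes of the queue. A queue is \emph{answered} if $x_k$ sends a message to $x_{k-1}$ in the last event of the build.

\begin{lemma} \label{answer}
Assume that one queue ends in $x,y$, that another ends in $y,x$, and that they have no other processes in common. Then at least one of them is answered.
\end{lemma}

\begin{proof}
Assume that the first queue is not answered. Build it, and continue until $x$ is in \V{CS}. We claim that $y$ has sent nothing. Indeed, $y$ is only adjacent to $x$, and did not react to the first message of $x$. If it has sent a message, it has therefore received a second one, so that three messages have been sent on $xy$. Now let $y$ start with $x$ as its only neighbour. Its notification is a fourth message, contradicting Lemma \ref{bridge}.

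We can therefore omit the events of $y$. This gives a run that brings $x$ into \V{CS}, and in which only processes of the first queue other than $y$ have events. If the second queue is not answered either, there is a similar run for $y$. No process has events in both runs. Their concatenation violates \V{PMX}. \boks
\end{proof}

Whether a process answers may depend on the entire queue. We next select processes for which this dependence does no harm.

\begin{lemma} \label{letters}
Let $N,L\ge1$, and let there be at least $480NL+2$ processes. There are $2N$ disjoint quadruples $g=(g_1,g_2,g_3,g_4)$ of processes with the following property. Every queue of at most $5L$ processes, all taken from these quadruples, that ends in some $g_1,g_2$ or in some $g_2,g_3$ is answered.
\end{lemma}

\begin{proof}
We use $n=480NL+2$ processes, and only consider queues of at most $5L$ of them. We give every set $e$ of two processes a direction and a set $f(e)$ of exceptions. If some unanswered queue ends in the two members of $e$, we choose one, say ending in $y,x$. We then direct $e$ from $x$ to $y$, and let $f(e)$ consist of the other processes of this queue. Otherwise, the direction is arbitrary and $f(e)$ is empty. By Lemma \ref{answer}, every queue that avoids $f(e)$ and ends in $e$, in the direction chosen, is answered.

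Draw $16N$ different processes uniformly at random, in $4N$ groups of four. Call a group spoiled if, for some set $e$ of two of its first three members, $f(e)$ contains a process that has been drawn. This has probability at most $3\cdot16N\cdot5L/(n-2)=1/2$. Some draw therefore has $2N$ unspoiled groups. Every tournament on three vertices has a directed path through all three. We can thus order each of these groups in such a way that $g_1$ is directed to $g_2$, and $g_2$ to $g_3$. \boks
\end{proof}

\subsection{Words and labels} \label{words}

Fix $N$, $L$, and quadruples as in Lemma \ref{letters}. We call the quadruples \emph{letters}, and divide them into $N$ \emph{pairs} $\{g,\overline g\}$. A \emph{word} is a sequence of at most $L$ different letters. It is \emph{proper} if it does not contain both letters of any pair. Two words are \emph{disjoint} if no pair is represented in both.

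For a nonempty word $W$, we form a sequence of processes by replacing every letter $g$ by $g_1,g_2,g_3,g_4$, and we give $g_2$ the mate $\overline g_2$. Let $B(W)$ be the run that builds this sequence. It has fewer than $4L$ sessions. The \emph{label} $\lambda(W)$ is the content of the notification from $g_1$ to $g_2$ in $B(W)$, where $g$ is the last letter of $W$. As information only travels forward in a build, we have
\begin{tab}
\V{Cut:} \> if $\lambda(Wg)=\lambda(W'g)$, then $g_2$ and all later processes of the sequence\\
\> have the same histories in $B(WgQ)$ and $B(W'gQ)$.
\end{tab}

If $W$ is proper, its sequence is a queue. We then call the edges $g_1g_2$ and $g_2g_3$ of its letters \emph{sealed}. By Lemma \ref{letters}, a sealed edge carries three messages in $B(W)$: the forward notification, the answer, and the backward notification. Lemma \ref{bridge} and \V{Four} therefore imply
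\begin{tab}
\V{Seal:} \> after $B(W)$, the forward channel of every sealed edge is empty;\\
\> in a continuation, nothing is sent on this edge before one of its\\
\> end points exits, and at most one message from then on.
\end{tab}

We say that a word $P$, possibly empty, \emph{forgets} a letter $a$ if there are letters $a'$, $c$ and a word $Q$ such that $Pa'cQ\overline a$ is a proper word and
\begin{equation} \label{forget}
\lambda(Pa'c)=\lambda(Pac)\;,\qquad \lambda(Pa'cQ\overline a)=\lambda(P\overline a)\;.
\end{equation}
The first equality says that, behind $c_1$, the letter $a$ cannot be told from $a'$. The second says that $\overline a_2$ cannot see that $a'cQ$ has been inserted.

A \emph{tangle} consists of a pair $\{a,b\}$ and two disjoint words $P$, $P'$ such that $P$ forgets $a$, and $P'$ forgets $b$, and
\begin{equation} \label{tangle}
\lambda(Pa)=\lambda(P'a)\;,\qquad\lambda(Pb)=\lambda(P'b)\;.
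\end{equation}

\subsection{Absence of tangles} \label{notangle}

\begin{lemma} \label{none}
There is no tangle.
\end{lemma}

\begin{proof}
Assume that a tangle is given. Write $u=a_2$ and $v=b_2$. Let $E_0$ be the run $B(Pa)$ followed by $B(P'b)$. Its graph is a tree, which consists of two queues joined by the edge $uv$. Therefore, \V{Seal} also holds for $E_0$.

Let $\sigma$ be a maximal sequence of receptions by $u$ and $v$ after $E_0$. All edges at $u$ and $v$ other than $uv$ are sealed. Hence, in $\sigma$, these two processes only send messages to each other. By \V{FCFS}, neither has entered \V{CS}.

Let $U$ be the side of the bridge $a_1u$ that contains $a_1$. Let $\tau$ be a maximal sequence of receptions and exits in $U$ after $E_0\sigma$. By \V{Seal}, it sends at most one message to $u$. Let $\eta$ be a maximal sequence of receptions by $u$ and $v$ after $E_0\sigma\tau$. If $\tau$ sends nothing to $u$, then $\eta$ is empty. Otherwise, the edge $a_1u$ has carried four messages. In either case, $u$ and $v$ only send to each other in $\eta$. We claim that
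\begin{equation} \label{enters}
u\mbox{ is in \V{CS} after }E_0\sigma\tau\eta\;.
\end{equation}

To prove this, we put $v$ behind $u$ in a single sequence. Take $a'$, $c$, $Q$ as in (\ref{forget}), and let $E_1=B(PacQb)$. By \V{Cut}, (\ref{forget}), and (\ref{tangle}), we have
\begin{equation} \label{same}
\lambda(PacQb)=\lambda(Pa'cQb)=\lambda(Pb)=\lambda(P'b)\;.
\end{equation}
The graph of $E_1$ has a cycle, so that \V{Seal} is not available for it. We therefore split its processes into $X=U\cup\{u,v\}$, and $Y=\{a_3,a_4,c_1\}$, and the remainder $Z$, mates included. On each part, $E_1$ agrees with a run whose graph is a tree.
\begin{itemize}
\item On $Y$, it agrees with $B(Pac)$. This run is a prefix of $E_1$, after which $u$, $c_2$ and the members of $Y$ have no events. In particular, the channel from $c_1$ to $c_2$ is empty after $E_1$.
\item On $Z$, it agrees with $B(Pa'cQb)$. By \V{Cut}, process $v$ and the members of $Z$ have the same histories in both runs. The only other process adjacent to $Z$ is $c_1$, and its channel to $c_2$ is empty in both. It also follows that the channel from $b_1$ to $v$ is empty after $E_1$.
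\item On $X$, it agrees with $E_0$. Processes $u$, $a_3$ and the members of $U$ have their histories from the common prefix $B(Pa)$. Processes $v$ and $b_3$ have the same histories in both runs by (\ref{same}). The only other process adjacent to $X$ is $b_1$, and its channel to $v$ is empty in both.
\end{itemize}

Extend $E_1$ with a maximal sequence of receptions in $Y$. No message leaves $Y$, because the edges $ua_3$ and $c_1c_2$ are sealed in $B(Pac)$. Next, add a maximal sequence of receptions in $Z$. No message leaves $Z$, because $c_1c_2$, $b_1v$, and $vb_3$ are sealed in $B(Pa'cQb)$. The run still agrees with $E_0$ on $X$. We can therefore append $\sigma\tau\eta$, which sends no message out of $X$.

Now no message is in transit. As $u$ has started and not exited, \V{Live} implies that some process is in \V{CS}. This process is not in $U$, because $\tau$ is maximal and $U$ has no later events. It is not behind $u$ in the sequence, because of \V{FCFS} and the fact that all exits took place in $U$. The remaining processes other than $u$ have not started. So $u$ is in \V{CS}. As $u$ has the same history in $E_0\sigma\tau\eta$, this proves (\ref{enters}).

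We return to the run $E_0\sigma\tau\eta$. After $E_0\sigma\tau$, nothing is in transit to $v$. If $v$ sends a message to $u$ in $\eta$, it must therefore first receive a message that $u$ sent in $\eta$. Together with the two notifications, this makes four messages on the bridge $uv$, contradicting Lemma \ref{bridge}. Hence $u$ receives nothing from $v$ in $\eta$. By (\ref{enters}), it follows that $\tau$ sends a message to $u$, and that the reception of this single message after $E_0\sigma$ brings $u$ into \V{CS}.

The definition of a tangle is symmetric, and the order of the two builds in $E_0$ is irrelevant. With the same $\sigma$, we thus obtain a sequence $\tau'$ of events on the side of $b_1$, which sends $v$ a message that brings it into \V{CS}. The sequences $\tau$ and $\tau'$ involve different processes. We can therefore execute $E_0\sigma\tau\tau'$, and let $u$ and $v$ receive these two messages. This violates \V{PMX}. \boks
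\end{proof}

\subsection{Tangles of short words} \label{infinite}

In this section and the next one, we assume that all labels belong to a set $\Sigma$ of $m$ elements.

We use the bipartite Ramsey theorem \cite{GRS90}: for all $k$ and $r$, there is a number $R$ such that every colouring with $r$ colours of a product of two sets of size $R$ is constant on a product of two subsets of size $k$.

\begin{lemma} \label{short}
If $L=2m+2$ and $N$ is large enough in terms of $m$, there is a tangle.
\end{lemma}

\begin{proof}
By \V{Cut}, we can choose functions $F_{gh}:\Sigma\to\Sigma$ such that $\lambda(Wgh)=F_{gh}(\lambda(Wg))$ for all words $Wgh$. Split the pairs into two halves. From every pair of the first half, take one letter and call it a connector. Write the pairs of the second half as $\{a^i,b^i\}$. Colour the combination of a connector $c$ and an index $i$ with
\[
(\lambda(c),\;F_{ca^i},\;F_{a^ic},\;F_{cb^i},\;F_{b^ic})\;.
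\]
The number of colours depends only on $m$. For large $N$, the colour is therefore constant on some $2m+2$ connectors and $2m+2$ indices. We use only these. Then $s_0=\lambda(c)$ and the functions $\alpha=F_{a^ic}\circ F_{ca^i}$ and $\beta=F_{b^ic}\circ F_{cb^i}$ do not depend on $c$ and $i$.

Make $\Sigma$ into a directed graph, with arcs from every $s$ to $\alpha(s)$ and $\beta(s)$. We spell a path from $s_0$ by writing a connector and then, for every arc, a letter $a^i$ or $b^i$ followed by a connector, always from unused pairs. The label of this word is the end point of the path.

Let $C$ be a strongly connected component without outgoing arcs that is reachable from $s_0$. A shortest path from $s_0$ to $C$ has at most $m-|C|$ arcs. Let it end in $s$. Spell it twice, by disjoint words $P$ and $P'$, and take an unused pair $a=a^i$, $b=b^i$. Then (\ref{tangle}) holds, because $\lambda(P)=\lambda(P')=s$ and the colour is constant.

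Take an unused letter $a'=a^j$ and an unused connector $c$. Then $\lambda(Pa'c)=\alpha(s)=\lambda(Pac)$. There is a path from $\alpha(s)$ back to $s$ with at most $|C|-1$ arcs. Continue the spelling along this path with a word $Q$. Then $\lambda(Pa'cQ)=s$, and hence $\lambda(Pa'cQb)=\lambda(Pb)$. The word $Pa'cQ$ spells at most $m$ arcs, so that $Pa'cQb$ has at most $2m+2$ letters. This proves that $P$ forgets $a$. In the same way, $P'$ forgets $b$. We have used at most $2m+2$ connectors and $2m+1$ indices. \boks
\end{proof}

\subsection{Tangles from few letters} \label{finite}

The previous proof needs a very large number of processes. If we allow longer words, polynomially many are enough.

\begin{lemma} \label{few}
If $L=16m^2$ and $N=192m^4$, there is a tangle.
\end{lemma}

\begin{proof}
Let $D$ be a set of at most $N/4-L$ pairs. Call a word admissible if it is proper and uses no pair of $D$. We first construct an admissible word that forgets both letters of at least $N/2$ pairs.

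For an admissible word $P$ and a letter $g$, we define
\[
R(P,g)=\{\lambda(PQg)\mid PQg\mbox{ is an admissible word}\}\;,\qquad
\Phi(P)=\sum_g|R(P,g)|\;.
\]
When $P$ is extended, the sets $R(P,g)$ can only shrink. Begin with the empty word, for which $\Phi\le2Nm$. As long as possible, append two letters in such a way that the word remains admissible and $\Phi$ decreases by more than $N/(4m)$. This happens fewer than $8m^2$ times. The final word $P$ therefore has at most $L-2$ letters.

Fix a letter $c$ for which $Pc$ is admissible. For every $s\in\Sigma$ that is the label of an admissible word $Pgc$, choose one such letter $g$ and call it $g^s$. Call a letter $h$ lost if $R(Pg^sc,h)\ne R(P,h)$ for some $s$. By the choice of $P$, every $s$ accounts for at most $N/(4m)$ lost letters. So at most $N/4$ letters are lost.

It follows that at least $N-|D|-L-N/4\ge N/2$ pairs are outside $D$, are not represented in $Pc$, and have no lost letter. Let $a$ be either letter of such a pair. Put $s=\lambda(Pac)$ and $a'=g^s$. We have
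\[
\lambda(P\overline a)\in R(P,\overline a)=R(Pa'c,\overline a)\;.
\]
This gives a proper word $Pa'cQ\overline a$ that satisfies (\ref{forget}). Therefore, $P$ forgets $a$.

Apply this construction $k=2m^2+1$ times, each time with $D$ the set of the pairs used in the earlier words. This is allowed because $kL\le N/4$. We obtain $k$ disjoint words. By counting, there is a pair $\{a,b\}$ such that more than $m^2$ of these words forget both $a$ and $b$. Two of them have the same value of $(\lambda(Pa),\lambda(Pb))$, and form a tangle. \boks
\end{proof}

\subsection{End of proof}

Let $\Sigma$ be the set of the contents counted in Theorem \ref{main}. We may assume that it is finite, say with $m$ elements.

For (a), assume $m<\lfloor T/8\rfloor$. Put $L=2m+2$, so that $4L\le T$. Take $N$ as in Lemma \ref{short}, and letters as in Lemma \ref{letters}. The runs $B(W)$ have at most $T$ sessions, one per process, with at most three neighbours each. All labels therefore belong to $\Sigma$. Now Lemma \ref{short} contradicts Lemma \ref{none}.

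For (b), assume $n\ge(11m)^6$. Take $L$ and $N$ as in Lemma \ref{few}. Then $480NL+2=1474560\,m^6+2\le n$, so that Lemma \ref{letters} applies. Now Lemma \ref{few} contradicts Lemma \ref{none}. This completes the proof of Theorem \ref{main}.

\section{The Algorithms} \label{algorithms}

\subsection{Rate 2, with timestamps}

No solution for two or more processes has a rate below 2. With such a rate, a process $p$ that names only an idle process $q$ exhausts the budget with its notification. It must therefore enter \V{CS} without receiving anything. The same holds with $p$ and $q$ interchanged, and the two executions together violate \V{PMX}.

For completeness, we recall how the algorithm of \cite{RiA81} attains rate 2. Every process has a clock, initially 0. To start a session, it increments the clock and sends the new value, the timestamp, as its notification. The receiver raises its own clock to at least this value. Sessions are ordered lexicographically by timestamp and process number. The receiver replies at once, unless it names the sender in a smaller session. In that case, it replies when it exits. A process enters \V{CS} when all its neighbours have replied.

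A session that starts after the reception of a notification is larger than the session notified. Therefore, if two sessions name each other's processes, the notification of the larger one arrives after the start of the smaller one, and gets no reply before the smaller one ends. This gives \V{PMX} and \V{FCFS}. A reply is only withheld during a conflict with a smaller session. This gives maximal concurrency and, by induction, starvation freedom. FIFO is not needed. With at most $T$ sessions, all timestamps are in $\{1,\dots,T\}$, to be compared with the $\lfloor T/8\rfloor$ values of Theorem \ref{main}(a).

\subsection{Rate $5/2$, without timestamps}

\begin{theorem} \label{upper}
There is a solution without aborts, with maximal concurrency, in which every two processes $p$ and $q$ exchange at most
\[
2\,s(p,q)+2\,s(q,p)+\min(s(p,q),s(q,p))
\]
messages. In particular, it has rate $5/2$. On FIFO channels, it uses four message contents, and idle processes remember nothing. If messages can overtake each other, it uses sixteen contents and a permanent counter modulo 4 at each end of every channel used.
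\end{theorem}

We assume FIFO channels until Section \ref{overtaking}. The code is given in Figure \ref{code}, in the notation of \cite{Hes11}. The alternatives are atomic. Those of \K{forward} and \K{receive} are subject to weak fairness. A process is idle at line 11 and in \V{CS} at line 14. We call it \emph{ready} at lines 13 and 14. The messages are \M{notify}, \M{reply}, \M{req}, and \M{yield}.

\begin{figure}[t]
\begin{tab}
\> $\K{environ}(p):$\\
\>\> $\alt \V{pc}=11\TO \K{choose }\V{nbh}\K{ with }p\notin\V{nbh}$ ;\\
\>\>\>\> $\K{for }q\in\V{nbh}\K{ do send }\M{notify}\K{ to }q$ ; $\V{st}(q):=\V{need}\K{ od}$ ;\\
\>\>\>\> $\V{pc}:=12$ .\\[2mm]
\> $\K{forward}(p):$\\
\>\> $\alt \V{pc}=12\;\land\;(\forall q\in\V{nbh}:\V{st}(q)\ne\V{need})\TO$\\
\>\>\>\> $\K{for }q>p\K{ with }\V{st}(q)=\V{tie}\K{ do send }\M{req}\K{ to }q\K{ od}$ ;\\
\>\>\>\> $\V{pc}:=13$ .\\
\>\> $\alt \V{pc}=13\;\land\;(\forall q\in\V{nbh}:\V{fork}(q))\TO\V{pc}:=14$ .\\
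\>\> $\alt \V{pc}=14\TO$\\
\>\>\>\> $\K{for }q\K{ with }\V{st}(q)\in\{\V{tie},\V{owe}\}\K{ do send }\M{reply}\K{ to }q\K{ od}$ ;\\
\>\>\>\> $\K{for }q\in\V{nbh}\K{ do }\V{st}(q):=\V{out}\K{ od}$ ; $\V{nbh}:=\emptyset$ ; $\V{pc}:=11$ .\\[2mm]
\> $\K{receive}(q,p):$\\
\>\> $\alt \M{notify}\TO\K{if }\V{st}(q)=\V{out}\K{ then send }\M{reply}\K{ to }q$\\
\>\>\>\> $\K{elsif }\V{st}(q)=\V{need}\K{ then }\V{st}(q):=\V{tie}\K{ else }\V{st}(q):=\V{owe}\K{ endif}$ .\\
\>\> $\alt \M{reply}\TO\V{st}(q):=\V{have}$ .\\
\>\> $\alt \M{req}\TO\K{if }\V{st}(q)=\V{tie}\;\land\;\V{pc}\ne14\K{ then}$\\
\>\>\>\> $\K{send }\M{yield}\K{ to }q$ ; $\V{st}(q):=\V{need}\K{ endif}$ .\\
\>\> $\alt \M{yield}\TO\V{st}(q):=\V{owe}$ .
\end{tab}
\caption{The algorithm of rate $5/2$, for process $p$} \label{code}
\end{figure}

Process $p$ has a \emph{status} $\V{st}(q)$ for every other process $q$. Outside \V{nbh}, the status is \V{out} and need not be stored. Status \V{need} means that $p$ waits for permission from $q$. Status \V{have} means that it has permission, and \V{owe} that it has permission and has deferred a reply. Status \V{tie} means that the two notifications have crossed, so that \V{FCFS} prescribes no order. In a tie, the higher process holds the fork. We thus define, for process $p$,
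\begin{tab}
\> $\V{fork}(q)\quad\equiv\quad\V{st}(q)\in\{\V{have},\V{owe}\}\;\lor\;(\V{st}(q)=\V{tie}\;\land\;q<p)$ .
\end{tab}
The lower process claims the fork with \M{req}, but only when it is ready. The messages \M{req} and \M{yield} are the question and the answer for which there was no room in Lemma \ref{none}.

\section{Verification of the Algorithm} \label{verification}

\subsection{Safety}

The \emph{state} of two processes $p$, $q$ consists of their statuses for each other and the contents of the two channels, with the messages \M{req} left out. Figure \ref{states} lists states and transitions. In rows 9 to 16, we have $p<q$. Rows 2 to 7 also occur with $p$ and $q$ interchanged, which is indicated by a prime. We claim the invariants
\begin{tab}
\V{Iq0:} \> the state of every two processes occurs in Figure \ref{states};\\
\V{Iq1:} \> a process in \V{CS} satisfies $\V{fork}(q)$ for all its neighbours $q$.
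\end{tab}

\begin{figure}[t]
\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{r|llll|lll}
 & $p$ & to $q$ & to $p$ & $q$ & reception & start & exit\\ \hline
1 & \V{out} & & & \V{out} & & $p$: 2, $q$: $2'$ & \\
2 & \V{need} & \M{n} & & \V{out} & 3 & $q$: 8 & \\
3 & \V{need} & & \M{r} & \V{out} & 4 & $q$: 5 & \\
4 & \V{have} & & & \V{out} & & $q$: 6 & $p$: 1\\
5 & \V{need} & & \M{rn} & \V{need} & 6 & & \\
6 & \V{have} & & \M{n} & \V{need} & 7 & & $p$: $2'$\\
7 & \V{owe} & & & \V{need} & & & $p$: $3'$\\
8 & \V{need} & \M{n} & \M{n} & \V{need} & 9, 10 & & \\ \hline
9 & \V{tie} & \M{n} & & \V{need} & 11 & & \\
10 & \V{need} & & \M{n} & \V{tie} & 11 & & $q$: 12\\
11 & \V{tie} & & & \V{tie} & 16 (\M{req}) & & $q$: 14\\
12 & \V{need} & & \M{nr} & \V{out} & 14 & $q$: 13 & \\
13 & \V{need} & & \M{nrn} & \V{need} & 15 & & \\
14 & \V{tie} & & \M{r} & \V{out} & 4 & $q$: 15 & \\
15 & \V{tie} & & \M{rn} & \V{need} & 6 & & \\
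16 & \V{tie} & & \M{y} & \V{need} & 7 & &
\end{tabular}
\end{center}
\caption{The states of two processes and their successors. The letters \M{n}, \M{r}, \M{y} stand for \M{notify}, \M{reply}, \M{yield}, with the oldest message first. Steps that leave the state unchanged are omitted.} \label{states}
\end{figure}

By \V{Iq1}, only a process that holds the fork can exit. With this, all transitions can be read off from the code, except for the reception of \M{req}. Let $q$ receive \M{req} from $p<q$ while its status is \V{tie}. The state is 10 or 11, so the current notification of $p$ has arrived. By FIFO, the \M{req} belongs to the current session of $p$. It was sent in status \V{tie}, and a lower process never returns to \V{need} within a session. The state is therefore 11. This proves that \V{Iq0} is preserved, and also that
\begin{tab}
\V{Yield:} \> the fork is only yielded to a lower process that is ready.
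\end{tab}
Predicate \V{Iq1} is preserved because a process only loses a fork when it exits or yields, and it does not yield in \V{CS}.

There is no row in which both processes hold the fork. Therefore, \V{Iq0} and \V{Iq1} imply \V{PMX}.

We say that $p$ is \emph{ahead} of $q$ in the states 5, 6, 7, 13, 15, 16. In these states, $q$ has status \V{need}, and the set of these states can only be left by an exit of $p$. The column of the starts shows:
\begin{tab}
\V{Start:} \> if $q$ starts naming $p$ while $p$ names $q$, the state becomes 8 if the\\
\> notification of $p$ is in transit, and otherwise $p$ is ahead of $q$.
\end{tab}
This holds whichever of the two is the lower one. It implies \V{FCFS}.

\subsection{Message complexity} \label{count}

Read Figure \ref{states} with $p<q$. During one session in which $p$ names $q$, the state only moves to the right in the list
\begin{equation} \label{listlow}
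5',\;6',\;7',\;2,\;8,\;9,\dots,16,\;3,\;4,\;5,\;6,\;7\;.
\end{equation}
During one session in which $q$ names $p$, the same holds for the list
\begin{equation} \label{listhigh}
13,\;15,\;5,\;6,\;2',\;8,\;9,\;10,\;11,\;16,\;7,\;3',\;4',\;5',\;6',\;7'\;.
\end{equation}
State 8 is thus visited at most $\min(s(p,q),s(q,p))$ times. A session of $p$ sends at most one \M{req} to $q$, and only after it has visited state 8. The number of messages \M{req} is therefore at most this minimum.

There are $s(p,q)+s(q,p)$ notifications. A \M{reply} or \M{yield} is sent either on reception of a notification in status \V{out}, or when the status leaves the set $\{\V{tie},\V{owe}\}$. This set is only entered on reception of a notification. Every notification thus causes at most one \M{reply} or \M{yield}. This proves the bound of Theorem \ref{upper}.

\subsection{Liveness}

Call a session \emph{eternal} if it never ends. Let $p$ have an eternal session with a neighbour $q$, and let all messages between them arrive. By (\ref{listlow}) and (\ref{listhigh}), their state is eventually constant. The final state shows no message in transit. One of the following conditions therefore holds from some time onward:
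\begin{tab}
(i) \> $p$ holds the fork;\\
(ii) \> $p$ has status \V{need} and $q$ has status \V{owe};\\
(iii) \> both have status \V{tie}, and $p<q$.
\end{tab}
If $p$ is weakly fair, (i) cannot hold for all of its finitely many neighbours, since $p$ would then exit. In cases (ii) and (iii), the conflict with $q$ lasts forever. This proves maximal concurrency.

For starvation freedom, let all processes be weakly fair and let all messages arrive. First, assume that some eternal session becomes ready. Let $p$ be the lowest process with such a session. It has a neighbour $q$ with (ii) or (iii).

In case (ii), process $p$ has returned to \V{need} after it became ready. It has therefore yielded to $q$. By \V{Yield}, process $q$ is lower and was ready. That session of $q$ does not end, for otherwise $p$ would obtain the fork and keep it, by (\ref{listhigh}). This contradicts the choice of $p$.

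In case (iii), process $p$ sent \M{req} to $q$ when it became ready. By (\ref{listlow}), the state was then 9 or 11. As \M{req} arrives after the notification, it is received in state 11. Process $q$ did not yield, so it was in \V{CS}. It then exits, and the state becomes 14. This contradicts (iii).

Hence no eternal session becomes ready. If there are eternal sessions, let $p$ have the one that started first. As $p$ remains at line 12, it has a neighbour $q$ with (ii). The final session of $q$ is eternal too, and therefore started later. At that start, $p$ did not get ahead of $q$, since $q$ would then keep status \V{need}. By \V{Start}, the state became 8. From there, without exits, status \V{owe} can only be reached by receiving \M{yield}. By \V{Yield}, process $q$ is ready, a contradiction. This proves starvation freedom.

\subsection{Messages that overtake each other} \label{overtaking}

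A channel to a lower process holds at most three messages, by \V{Iq0}. A channel to a higher process holds at most two messages other than \M{req}, of which at most one is a notification. Between two messages \M{req}, a notification is sent. No channel therefore ever holds more than four messages.

We can thus simulate FIFO by numbering the messages of every channel modulo 4. A message that arrives too early is buffered, and is handled as soon as its predecessors have been handled. This gives sixteen contents and needs no additional messages.

There is one complication: \V{FCFS} refers to the arrival of a notification, even if it is buffered. We therefore let an idle process postpone its start until its buffers are empty. This is allowed by Section \ref{restrictions}, for the following reason. By \V{Iq0}, a channel to an idle process $q$ has at most one unhandled message other than \M{req}. Its buffer is therefore empty unless there is an unhandled \M{req}. By Section \ref{count}, the number of messages \M{req} sent to $q$ is at most $\sum_p s(q,p)$. This sum is zero before the first session of $q$, and it is finite and constant while $q$ is idle. So the first start is never postponed, and a later start only waits for finitely many messages to arrive. This completes the proof of Theorem \ref{upper}.

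\section{Conclusions} \label{conclusion}

For infinitely many processes with a finite set of message contents, and without aborts, two processes that name each other once need five messages in the worst case, where the algorithm of \cite{Hes11} uses nine. Four messages are possible, but only with notifications that are as long as the timestamps of Ricart and Agrawala, up to an additive constant. There is no gradual trade-off: all rates from 2 up to, but not including, $5/2$ require $\log_2T-O(1)$ bits.

The proof depends on the conflicts being partial, since it uses long queues in which a process knows only a few others. It says nothing about total mutual exclusion.

Two questions remain. For $n$ processes with one session each, our bounds give messages of $\Theta(\log n)$ bits at rate 2. We do not know whether $O(\log n)$ bits still suffice when the number of sessions is unlimited. We also do not know the threshold when messages saved by one pair of neighbours may be spent by another.

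\end{document}
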